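\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm, hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\M}{\mathcal{M}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}

\title{Short Proofs for Diffusion Maps on Group-Invariant Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent We revisit the graph Laplacian of a data set that has been augmented by its orbits under a compact Lie group $K$. Hoyos and Kileel diagonalized this operator and showed that its normalization approximates the Laplace--Beltrami operator as fast as if the data manifold had $\dim(K)$ fewer dimensions. We give short proofs of both theorems under the original hypotheses. The diagonalization follows from one change of variables in the Peter--Weyl basis, without expanding the kernel. The gain in dimension follows from one triangle inequality, which replaces the quotient manifold and the asymptotic analysis of second moments. The resulting error bound has an explicit failure probability and holds for every sample size and bandwidth.
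\end{abstract}

\section{Introduction}
Diffusion maps \cite{CL} recover the geometry of a $d$-dimensional manifold $\M \subseteq \R^{\mathcal D}$ from samples $x_1, \dots, x_N$ by joining them with Gaussian weights of bandwidth $\eps$ and diagonalizing the Laplacian of the resulting graph. For uniform samples, the normalized and rescaled graph Laplacian approximates the Laplace--Beltrami operator $\Delta_\M$ with bias $O(\eps)$ and random error $O(N^{-1/2}\eps^{-d/4-1/2})$ \cite{Singer}.

When a compact Lie group $K$ preserves $\M$, each sample reveals a whole orbit, and all of its points can serve as vertices. Landa and Shkolnisky \cite{LS} introduced this construction for $\operatorname{SO}(2)$. Hoyos and Kileel \cite{HK}, and independently Rosen, Cheng and Shkolnisky, carried it out for general $K$; see also their joint paper \cite{RHCKS}. The main result of \cite{HK}, Theorem 3.4 there, reduces the spectrum of the $K$-invariant graph Laplacian $L$ to one finite matrix for each irreducible representation. A second result, Theorem 4.2 there, replaces $d$ by $d - \dim(K)$ in the random error.

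Both \cite{HK} and \cite{RHCKS} approach the spectrum through the Fourier series of the kernel. For the rate, \cite{LS} and \cite{HK} find the asymptotics of three second moments, whose leading terms then cancel. The analysis passes to a quotient manifold in \cite{HK}, and it uses a $K$-invariant local parametrization in \cite{RHCKS}. More recently, Vigder et al.\ \cite{V} obtained the same exponent on $\M/K$ for several invariant kernels, assuming a free action and an invariant test function.

This paper proves both theorems of \cite{HK} without these tools. In Section \ref{sec:spectrum} we prove the main one, Theorem \ref{thm:spectrum}, from a single intertwining identity. The Fourier series of the kernel, the check that the Fourier blocks are Hermitian, the computation of inner products of eigenfunctions and the dimension count all drop out. The underlying mechanism is classical, and we claim only its economical use here. It goes back to the spectra of Cayley graphs \cite{Babai}, and it appears for lifts of graphs by finite groups in \cite{DFS} and for Cayley graphons in \cite{GJK}.

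In Section \ref{sec:convergence} we prove the rate, Theorem \ref{thm:rate}, where the saving is larger. As is usual for ordinary graph Laplacians \cite{HAL, CW}, we apply Bernstein's inequality to a numerator and a denominator, and we take the bias from the Gaussian expansion of \cite{CL, Singer}, which we reprove. The step we have not seen in earlier treatments is Lemma \ref{lem:orbit}. It uses a familiar nearest-point argument to bound the affinity between two orbits by the affinity of one orbit with itself. Each second moment is then at most a supremum times a first moment.

\section{Setting}
We keep the hypotheses of \cite{HK}. The manifold $\M \subseteq \R^{\mathcal D}$ is smooth, embedded, compact, without boundary and of dimension $d$. Our sign convention is $\Delta_\M = -\operatorname{div}\operatorname{grad}$. The samples $x_1, \dots, x_N$ are independent and uniform on $\M$. A compact Lie group $K$ of dimension $k$ acts on $\R^{\mathcal D}$ by linear isometries and preserves $\M$. The action is generically free: the set $\M' \subseteq \M$ of points with trivial stabilizer has full measure. In particular the action is faithful, so we regard $K$ as a closed subgroup of $\operatorname{O}(\mathcal D)$. Integrals over $K$ use the Haar probability measure, which is invariant under left and right translations.

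Let $\{U_\ell\}_{\ell \in \mathcal I}$ contain one unitary matrix representation from each equivalence class of irreducible representations of $K$, and let $d_\ell$ be the dimension of $U_\ell$. We quote two textbook results.
\begin{itemize}
\item \emph{The Peter--Weyl theorem} \cite[Section 5.2]{Folland}. The functions $\kappa \mapsto \sqrt{d_\ell}\, U_\ell(\kappa)_{mn}$, for $\ell \in \mathcal I$ and $1 \le m, n \le d_\ell$, form an orthonormal basis of $\mathcal L^2(K)$.
\item \emph{Bernstein's inequality} \cite[Section 2.8]{BLM}. If finitely many independent real random variables $Z_j$ satisfy $\E Z_j = 0$, $|Z_j| \le B$ and $\sum_j \E Z_j^2 \le V$, then for each $t > 0$ we have $|\sum_j Z_j| \le \sqrt{2Vt} + Bt$ with probability at least $1 - 2e^{-t}$.
\end{itemize}

\section{The spectrum of the $K$-invariant graph Laplacian}\label{sec:spectrum}
Give $\Gamma = \{1, \dots, N\} \times K$ the product of counting measure and Haar measure, and let $\HH$ be the complex Hilbert space $\mathcal L^2(\Gamma)$. For $\eps > 0$, the affinities and degrees are
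\[
W_{ij}(\kappa, \eta) = \exp\left(-\|\kappa x_i - \eta x_j\|^2/\eps\right), \qquad D_{ii} = \sum_{j=1}^N \int_K W_{ij}(\kappa, \eta)\, d\eta > 0.
\]
Since $\kappa$ is an isometry, $W_{ij}(\kappa, \kappa\xi) = W_{ij}(\Id, \xi)$, and so $D_{ii}$ does not depend on $\kappa$. The $K$-invariant graph Laplacian is $L = D - W$, where
\[
(Dg)(i,\kappa) = D_{ii}\, g(i,\kappa), \qquad (Wg)(i,\kappa) = \sum_{j=1}^N \int_K W_{ij}(\kappa,\eta)\, g(j,\eta)\, d\eta .
\]

\begin{lemma}\label{lem:psd}
The operator $L$ is bounded, self-adjoint and positive semidefinite.
\end{lemma}
\begin{proof}
As a function of $a = (i,\kappa)$ and $b = (j,\eta)$, the kernel $W(a,b)$ is bounded, positive and symmetric. Hence $L$ is bounded and self-adjoint, and
\[
\langle g, Wg\rangle \le \int_\Gamma\int_\Gamma W(a,b)\, \frac{|g(a)|^2 + |g(b)|^2}{2}\, da\, db = \langle g, Dg\rangle. \qedhere
\]
\end{proof}

We also write $D$ for the $N \times N$ diagonal matrix of degrees. For $\ell \in \mathcal I$, put
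\[
\widehat W^{(\ell)}_{ij} = \int_K W_{ij}(\Id, \xi)\, U_\ell(\xi)\, d\xi, \qquad
\widehat W^{(\ell)} = \big(\widehat W^{(\ell)}_{ij}\big)_{i,j=1}^N, \qquad
S_\ell = D \otimes I_{d_\ell} - \widehat W^{(\ell)} .
\]
A vector $v \in \mathbb C^{Nd_\ell}$ is split accordingly into consecutive blocks $v_1, \dots, v_N \in \mathbb C^{d_\ell}$.

\begin{theorem}[{\cite[Theorem 3.4]{HK}}]\label{thm:spectrum}
Each $S_\ell$ is Hermitian and positive semidefinite. Let $v^{(\ell,s)}$, $1 \le s \le Nd_\ell$, be orthonormal eigenvectors of $S_\ell$, with eigenvalues $\lambda_{\ell,s} \ge 0$. Then the functions
\[
\Phi^{(\ell,s)}_m(i,\kappa) = \sum_{n=1}^{d_\ell} U_\ell(\kappa)_{mn}\, \big(v^{(\ell,s)}_i\big)_n, \qquad \ell \in \mathcal I, \quad 1 \le m \le d_\ell, \quad 1 \le s \le Nd_\ell,
\]
form a complete orthogonal system in $\HH$, and $L\Phi^{(\ell,s)}_m = \lambda_{\ell,s}\Phi^{(\ell,s)}_m$.
\end{theorem}
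\begin{proof}
Let $u_{\ell m}(\kappa)$ be the $m$-th row of $\sqrt{d_\ell}\, U_\ell(\kappa)$, and define $T_{\ell m} \colon \mathbb C^{Nd_\ell} \to \HH$ by
\[
(T_{\ell m}v)(i,\kappa) = u_{\ell m}(\kappa)\, v_i .
\]
Together these maps send the standard basis vectors to the Peter--Weyl bases of the $N$ copies of $K$ in $\Gamma$. So each $T_{\ell m}$ is an isometry, and $\HH$ is the orthogonal sum of their ranges.

Because $u_{\ell m}(\kappa\xi) = u_{\ell m}(\kappa)U_\ell(\xi)$, the substitution $\eta = \kappa\xi$ gives
\[
(WT_{\ell m}v)(i,\kappa) = u_{\ell m}(\kappa) \sum_{j=1}^N \int_K W_{ij}(\Id,\xi)\, U_\ell(\xi)\, v_j\, d\xi = \big(T_{\ell m}\widehat W^{(\ell)}v\big)(i,\kappa).
\]
Also $DT_{\ell m} = T_{\ell m}(D \otimes I_{d_\ell})$, as both sides multiply $v_i$ by $D_{ii}$. Therefore
\begin{equation}\label{eq:intertwine}
L\, T_{\ell m} = T_{\ell m}\, S_\ell .
\end{equation}
It follows that $S_\ell = T_{\ell m}^* L T_{\ell m}$, which is Hermitian and positive semidefinite by Lemma \ref{lem:psd}. The isometry $T_{\ell m}$ carries the vectors $v^{(\ell,s)}$ to an orthonormal basis of its range, namely the functions $\sqrt{d_\ell}\, \Phi_m^{(\ell,s)}$. By \eqref{eq:intertwine}, these are eigenfunctions of $L$ with eigenvalues $\lambda_{\ell,s}$.
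\end{proof}

The Peter--Weyl theorem, which \cite{HK} also uses, cannot be bypassed, since completeness of the $\Phi_m^{(\ell,s)}$ implies completeness of the matrix entries of the $U_\ell$. For $K \subseteq \operatorname{O}(\mathcal D)$ it is elementary. Orthonormality is given by Schur's relations. For completeness, polynomials in the entries of $\kappa$ are dense by the Stone--Weierstrass theorem, and each monomial is a matrix entry of a tensor power of $\kappa$, which splits into irreducible representations.

\section{Convergence of the normalized operator to the Laplace--Beltrami operator}\label{sec:convergence}
We turn to $L_N = D^{-1}L$. Its spectrum comes from the same identity, now with the matrices
\[
S_{N,\ell} = (D^{-1} \otimes I_{d_\ell})\, S_\ell = I_{Nd_\ell} - (D^{-1} \otimes I_{d_\ell})\, \widehat W^{(\ell)} .
\]

\begin{theorem}[{\cite[Theorem 4.1]{HK}}]\label{thm:normalized}
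Each $S_{N,\ell}$ has a basis of eigenvectors $w^{(\ell,s)}$, with eigenvalues $\mu_{\ell,s} \ge 0$. The functions $\Psi_m^{(\ell,s)}(i,\kappa) = \big(U_\ell(\kappa)\, w_i^{(\ell,s)}\big)_m$ are complete in $\HH$ and satisfy $L_N\Psi_m^{(\ell,s)} = \mu_{\ell,s}\Psi_m^{(\ell,s)}$.
\end{theorem}
\begin{proof}
The matrix $S_{N,\ell}$ is similar to the positive semidefinite matrix $(D^{-1/2} \otimes I_{d_\ell})S_\ell(D^{-1/2} \otimes I_{d_\ell})$. By \eqref{eq:intertwine} we have $L_NT_{\ell m} = T_{\ell m}S_{N,\ell}$. So $T_{\ell m}$ carries an eigenbasis of $S_{N,\ell}$ to a basis of its range made of eigenfunctions of $L_N$, with the same eigenvalues.
\end{proof}

Next we state the rate, with the probability and the dependence of the constants made explicit. Write $N_\eps = N\eps^{(d-k)/2}$.

\begin{theorem}\label{thm:rate}
Let $f \colon \M \to \R$ be smooth, put $g(i,\kappa) = f(\kappa x_i)$, and let $Q \subseteq \M'$ be compact. There are constants $C, c > 0$, depending only on $\M$, $K$, $f$ and $Q$, with the following property. Fix $N \ge 1$, $\eps > 0$, $t \ge 1$ and $(i,\kappa) \in \Gamma$, and condition on any value of $x_i$ in $Q$. Then, with probability at least $1 - 4e^{-t}$,
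\begin{equation}\label{eq:rate}
\left|\frac{4}{\eps}(L_Ng)(i,\kappa) - \Delta_\M f(\kappa x_i)\right| \le C\eps + \frac{C\tau}{N^{1/2}\eps^{(d-k)/4 + 1/2}},
\qquad
\tau = \begin{cases} t^{1/2} & \text{if } t \le cN_\eps, \\ t^{3/2} & \text{otherwise.} \end{cases}
\end{equation}
\end{theorem}

This contains \cite[Theorem 4.2]{HK}. Indeed, let $0 < \delta < 1$. As $\M'$ has full measure, it has a compact subset $Q$ with $\mathbb P[x_i \notin Q] \le \delta/2$. For $t = \log(8/\delta)$, the bound \eqref{eq:rate} then holds with unconditional probability at least $1 - \delta$, and $C\tau$ is bounded independently of $N$ and $\eps$. If the action is free, one can take $Q = \M$.

\begin{proof}
Throughout, $C$ and all implied constants depend only on $\M$, $K$, $f$ and $Q$, and $A \asymp B$ means $B/C \le A \le CB$. Since $|L_Ng| \le 2\max|f|$, the term $C\eps$ covers the case $\eps \ge 1$, so let $\eps < 1$. Replacing $Q$ by $KQ$, we may assume that $z = \kappa x_i$ lies in $Q$. \\

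\noindent \underline{Step 1:} We identify the bias. For $s > 0$ define
\[
G_s(x) = \int_K e^{-\|z - \eta x\|^2/s}\, d\eta, \qquad
H(x) = \int_K e^{-\|z - \eta x\|^2/\eps}\; \frac{f(z) - f(\eta x)}{\sqrt\eps}\, d\eta .
\]
Let $\E$ denote the mean over a uniform point $x \in \M$, with $z$ fixed, and set $\rho = \E G_\eps$. The definition of $L_N$ reads
\begin{equation}\label{eq:ratio}
\frac4\eps (L_Ng)(i,\kappa) = \frac{4}{\sqrt\eps}\, \frac{\overline H}{\overline G}, \qquad
\overline G = \frac{1}{N\rho}\sum_{j=1}^N G_\eps(x_j), \qquad
\overline H = \frac{1}{N\rho}\sum_{j=1}^N H(x_j).
\end{equation}
For each $\eta$ the point $\eta x$ is again uniform, so the integrals over $K$ disappear from $\E G_s$ and $\E H$. Lemma \ref{lem:gauss} below, applied to $\M$, gives
\begin{equation}\label{eq:means}
\E G_s \asymp s^{d/2} \quad (0 < s \le 2), \qquad \frac{4}{\sqrt\eps}\, \frac{\E H}{\rho} = \Delta_\M f(z) + O(\eps).
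\end{equation}

\noindent \underline{Step 2:} We bound the fluctuations. The function $f$ extends to a smooth compactly supported function on $\R^{\mathcal D}$, so $|f(z) - f(y)| \le C\|z - y\|$. Since $ae^{-a^2} \le e^{-a^2/2}$ for $a \ge 0$, both $G_\eps$ and $|H|$ are at most $CG_{2\eps}$. By Lemma \ref{lem:orbit} below, $G_{2\eps} \le C\eps^{k/2}$ everywhere. Together with \eqref{eq:means}, this shows that each of $Y = G_\eps/\rho$ and $Y = H/\rho$ satisfies
\[
\sup|Y| \le C\eps^{-(d-k)/2}, \qquad \E|Y| \le C, \qquad \E Y^2 \le \sup|Y| \cdot \E|Y| \le C\eps^{-(d-k)/2}.
\]
Apply Bernstein's inequality to the variables $Y(x_j) - \E Y$ with $j \ne i$, and divide by $N$. The remaining term $j = i$ contributes at most $2\sup|Y|/N \le C/N_\eps$. With $r = \sqrt{t/N_\eps}$, we find a constant $C_1$ such that
\begin{equation}\label{eq:event}
|\overline G - 1| \le C_1(r + r^2), \qquad |\overline H - \E H/\rho| \le C_1(r + r^2)
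\end{equation}
with probability at least $1 - 4e^{-t}$. Assume \eqref{eq:event}, and fix $c \in (0,1]$ with $4C_1\sqrt c \le 1$.

If $r^2 \le c$, then $\overline G \ge 1/2$. By \eqref{eq:ratio}--\eqref{eq:event}, the left side of \eqref{eq:rate} is at most
\[
2\left|\frac{4}{\sqrt\eps}\overline H - \Delta_\M f(z)\right| + 2\, |\Delta_\M f(z)|\, |1 - \overline G| \le C\eps + \frac{Cr}{\sqrt\eps},
\]
which is \eqref{eq:rate} with $\tau = t^{1/2}$.

If $r^2 > c$, then $|\overline H| \le C + C_1(r + r^2) \le Ct/N_\eps$. By Lemma \ref{lem:orbit} we have $G_\eps(x_i) = G_\eps(z) \asymp \eps^{k/2}$, so the term $j = i$ alone gives $\overline G \ge 1/(CN_\eps)$. The left side of \eqref{eq:rate} is thus $O(t/\sqrt\eps)$. As $r > \sqrt c$, it is also $O(tr/\sqrt\eps)$, which is \eqref{eq:rate} with $\tau = t^{3/2}$.
\end{proof}

Two lemmas remain. The first accounts for the whole gain of $k$ dimensions.

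\begin{lemma}\label{lem:orbit}
Let $Q \subseteq \M'$ be compact and let $z \in Q$. The function $G_s(x) = \int_K e^{-\|z - \eta x\|^2/s}\, d\eta$ is $K$-invariant, and $G_s(x) \le G_{4s}(z)$ for all $x \in \M$ and $s > 0$. Moreover $G_s(z) \asymp s^{k/2}$, uniformly for $z \in Q$ and $0 < s \le 8$.
\end{lemma}
\begin{proof}
The invariance of $G_s$ is the right invariance of Haar measure. So we may assume that $x$ is a point of its orbit nearest to $z$. For every $\eta \in K$ we then have
\begin{equation}\label{eq:triangle}
\|z - \eta z\| \le \|z - \eta x\| + \|x - z\| \le 2\|z - \eta x\|,
\end{equation}
and $G_s(x) \le G_{4s}(z)$ follows.

For the last claim we may assume that $K$ is nontrivial. Give matrices the Frobenius norm, and put
\[
\sigma(z) = \inf_{\eta \in K \setminus \{\Id\}} \frac{\|\eta z - z\|}{\|\eta - \Id\|}.
\]
The map $\eta \mapsto \eta z$ has injective differential at $\Id$, because a Lie algebra element that kills $z$ generates a subgroup fixing $z$. Hence the ratio is bounded away from zero near $\Id$. The same holds on the rest of $K$, by compactness and because the stabilizer of $z$ is trivial. So $\sigma > 0$ on $Q$. Being an infimum of $1$-Lipschitz functions, $\sigma$ is continuous and has a positive minimum on $Q$. The ratio is also at most $\|z\|$, so $\|\eta z - z\| \asymp \|\eta - \Id\|$ uniformly on $Q$, and
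\[
\int_K e^{-C\|\eta - \Id\|^2/s}\, d\eta \;\le\; G_s(z) \;\le\; \int_K e^{-\|\eta - \Id\|^2/(Cs)}\, d\eta .
\]
Now $K$ is a compact $k$-dimensional submanifold of the space of matrices. Its Riemannian volume is left invariant, hence a multiple of Haar measure. By Lemma \ref{lem:gauss}, both outer integrals are $\asymp s^{k/2}$.
\end{proof}

The second lemma is the classical expansion of \cite{CL, Singer} and involves no group. It is quoted in \cite{HK}; we include a proof to keep the paper self-contained.

\begin{lemma}\label{lem:gauss}
Let $X$ be a compact $p$-dimensional smooth submanifold without boundary of a Euclidean space, and let $f \colon X \to \R$ be smooth. Uniformly for $z \in X$ and for $\eps$ in any bounded interval $(0, \eps_0]$,
\begin{align*}
\int_X e^{-\|z - y\|^2/\eps}\, dy &= (\pi\eps)^{p/2}\big(1 + O(\eps)\big), \\
\int_X e^{-\|z - y\|^2/\eps}\big(f(z) - f(y)\big)\, dy &= (\pi\eps)^{p/2}\left(\frac\eps4 \Delta_X f(z) + O(\eps^2)\right),
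\end{align*}
and the first integral is $\asymp \eps^{p/2}$.
\end{lemma}
\begin{proof}
Both integrals are continuous in $(z,\eps)$ and the first is positive, so it suffices to treat small $\eps$. The case $p = 0$ is immediate. Otherwise, write $X$ near $z$ as a graph $y(u) = z + u + \psi(u)$ over $T_zX \cong \R^p$, with $\psi(u) \perp T_zX$ and $\psi(u) = O(\|u\|^2)$. The metric in this chart is $I + O(\|u\|^2)$. So the volume density is $J(u) = 1 + O(\|u\|^2)$, and $\Delta_X f(z) = -\sum_a \partial_a^2 (f \circ y)(0)$.

Take a smooth cutoff $\chi$, compactly supported in the chart and equal to $1$ near $0$. Modify $\psi$ outside the support of $\chi$ so that it is smooth and compactly supported on $\R^p$. Let $\varphi$ be either $1$ or $f(z) - f$, and put $A = \chi J \cdot (\varphi \circ y)$. Inserting $\chi$ changes our integrals by exponentially small amounts. Hence the substitution $u = hv$, with $h = \sqrt\eps$, gives
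\[
\eps^{-p/2}\int_X e^{-\|z - y\|^2/\eps}\varphi(y)\, dy = F(h) + O(\eps^2), \qquad
F(h) = \int_{\R^p} e^{-\|v\|^2 - \|\psi(hv)/h\|^2} A(hv)\, dv .
\]
The function $\psi(hv)/h = \int_0^1 \psi'(\theta hv)v\, d\theta$ is smooth in $h \in \R$, and each of its $h$-derivatives is bounded by a polynomial in $\|v\|$. So $F$ is smooth on $\R$, by differentiation under the integral. The substitution $v \mapsto -v$ shows that $F$ is even, whence
\[
F(h) = F(0) + \tfrac12 F''(0)\, \eps + O(\eps^2).
\]
For fixed $v$, the integrand is $e^{-\|v\|^2}\varphi(y(hv))\big(1 + O(h^2)\big)$. For $\varphi = 1$ this gives $F(0) = \pi^{p/2}$. For $\varphi = f(z) - f$, which vanishes at $z$, it gives $F(0) = 0$ and
\[
F''(0) = -\sum_{a,b} \partial_a\partial_b (f \circ y)(0) \int_{\R^p} v_av_b\, e^{-\|v\|^2} dv = \frac{\pi^{p/2}}{2}\Delta_X f(z).
\]
Since $X$ is compact and embedded, the radii of the chart and the cutoff, and the derivative bounds used above, can be chosen independently of $z$.
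\end{proof}

\section{Concluding remarks}
The two theorems of Hoyos and Kileel each rest on one elementary observation. The spectrum follows from the identity \eqref{eq:intertwine}, and the proof of Theorem \ref{thm:spectrum} applies unchanged to any continuous, nonnegative, symmetric affinity that is invariant under the simultaneous action of $K$ on both arguments. The improved rate follows from the inequality \eqref{eq:triangle}. That inequality holds for every $x$, so the argument never has to describe how orbits fit together or to exclude singular orbits from an integral. Freeness is used only along the orbit of the evaluation point.

Our argument bounds the variance without finding its leading constant, which a central limit theorem would require. Like \cite[Theorem 4.2]{HK}, Theorem \ref{thm:rate} is pointwise. It would be interesting to see whether Lemma \ref{lem:orbit} also carries the gain of $\dim(K)$ dimensions over to eigenvector estimates such as those of \cite{CW}.

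\end{document}
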